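# ON THE NUMBER OF LINEAR SYSTEMS NEEDED BY DETERMINISTIC BLACK-BOX METHODS FOR IMPLICIT COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods which access the matrix of an affine implicit complementarity problem only by solving linear systems in which this matrix occurs a bounded number of times. The standard nonsmooth Newton, smoothing and interior point methods are of this kind. For contact with an elastic or rigid obstacle, with a general symmetric positive definite stiffness matrix, $m$ unknowns and condition number $\kappa$, every such method needs in the worst case at least $c\min\{\sqrt\kappa,\sqrt m\}$ systems to reach the relative error $1/2$. This is sharp up to a logarithmic factor, so the exponent in the $\sqrt m$ bound for interior point methods is optimal in this class. As $m\to\infty$, the least relative error guaranteed by $N$ systems tends exactly to $((\sqrt\kappa-1)/(\sqrt\kappa+1))^N$, which the Peaceman–Rachford iteration attains with one fixed matrix. For M-matrices and order-preserving contractive obstacle maps, we count only the systems containing the obstacle matrix and show that the error bound of the Bensoussan–Lions iteration is, in high dimension, optimal up to a factor of two.

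**AMS subject classification.** 90C33, 90C60, 65K15, 90C51

**Key Words.** Implicit complementarity problems, nonsmooth Newton methods, interior point methods, oracle complexity, Borsuk–Ulam theorem.

## Introduction

When a system governed by an implicit complementarity problem (ICP) is optimized, each value of the objective costs one solution of the ICP. Kočvara and Outrata [11] computed these solutions by the nonsmooth Newton method of [19]. For a membrane above an elastic obstacle, with 1089 nodes, three to five linear systems were enough on average. Their theory rests on monotonicity and on the nonsingularity of the Newton matrices. Can such hypotheses guarantee a small number of linear systems, for this method or for any other?

Much is known about particular methods. The nonsmooth Newton method converges globally for obstacle problems with M-matrices ([9]), but its iteration count grows under mesh refinement ([17]), and for P-matrices it may cycle ([3]). Interior point methods solve monotone linear complementarity problems with $m$ unknowns by $O(\sqrt m)$ systems per digit ([12]; see [14] for recent work). Better bounds hold for symmetric M-matrices ([6, 21]).

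For linear programs, Todd and Ye [20] showed that certain long-step methods need order $m^{1/3}$ steps to reduce the gap by a constant factor. Central paths with nearly $\sqrt m$ turns are constructed in [7], and [1] treats general self-concordant barriers. These lower bounds restrict the search directions or require the iterates to follow a path. Oracle lower bounds need no such restriction, but the classical ones concern matrix–vector products ([16]), evaluations of a contraction ([18]) or derivatives at a point ([2]). They do not cover a step which inverts a freely reweighted matrix.

Here the method may pose any nonsingular linear system containing the unknown matrix a bounded number of times, and may process the answers arbitrarily. It must be deterministic and has no other access to this matrix. Section 1 describes the model and gives two upper bounds. In Section 2 we prove matching lower bounds for the elastic obstacle of [11] with a general symmetric positive definite stiffness matrix. To our knowledge, this is the first lower bound of order $\sqrt m$ valid for all methods of this kind. Section 3 shows that the maximum principle does not remove the difficulty when the obstacle is genuinely implicit.

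The resisting oracle and the chain uncovered one link at a time are classical devices, cf. [16]. The new ingredient is a link which transmits the solution of the complementarity problem almost without loss, but transmits nothing in the linear system just posed.

## 1 Problem formulation and preliminaries

Components of vectors carry upper indices. Inequalities, $|z|$ and $z^\pm=\max\{\pm z,0\}$ are understood componentwise. We write $\mathbf 1$ for the vector of ones, $e_i$ for the canonical basis vectors and $\|\cdot\|$ for the Euclidean and spectral norms. An integer $\ell\ge1$ is fixed, and $c,C$ denote positive constants depending only on $\ell$.

We consider the ICP

$$F(y)\ge0,\qquad y\ge G(y),\qquad \langle F(y),y-G(y)\rangle=0\tag{1.1}$$

with affine $F,G$. One $[m\times m]$ matrix $X$ in the data is known only to belong to a given class.

**Definition 1.1** *A method with $N$ systems receives all data except $X$. In each of $N$ steps it chooses matrices $B_0,B_i,E_i$ and a vector $r$, of compatible but otherwise arbitrary sizes, and receives the exact solution $v$ of*

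$$\Big(B_0+\sum_{i=1}^{\ell}B_iXE_i\Big)v=r.\tag{1.2}$$

*Finally it returns a vector in $\mathbb R^m$. All choices are arbitrary functions of the known data and the earlier answers. The posed systems must be nonsingular in the run on every $X$ from the class.*

With the auxiliary equation $x=Xv$, one sees that $\ell=1$ covers products with $X$, systems with a principal submatrix of $X$, systems with a matrix $D_1X+D_2$, and their bordered versions. The matrices $D_1,D_2$ need not be diagonal. For symmetric $X$, Levenberg–Marquardt steps are covered by $\ell=2$. Each right-hand side counts as one system.

**Lemma 1.1** *Let the matrix $V$ of (1.2) be nonsingular and put $W_{ij}=E_iV^{-1}B_j$. Let $v$ solve (1.2) with $X'$ in place of $X$, where the range of $X'-X$ lies in a subspace $\mathcal R$. Then*

$$E_iv\in\operatorname{span}\{E_iV^{-1}r\}+\sum_jW_{ij}\mathcal R\quad\text{for all }i.$$

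*Moreover, $v$ solves the system for every $X''$ with $(X''-X')E_iv=0$ for all $i$.*

**Proof.** One has $v=V^{-1}r-\sum_jV^{-1}B_j(X'-X)E_jv$. The last assertion follows by substitution. □

The discretized elastic obstacle problem of [11] is (1.1) with

$$F(y)=Ay-b,\qquad G(y)=\psi-k(Ay-b),\qquad k\ge0.\tag{1.3}$$

Until the end of Section 2, $X=A$ ranges over the symmetric matrices with spectrum in $[\mu,L]$, where $0<\mu<L$. We put

$$\kappa=\frac{k+1/\mu}{k+1/L},\qquad \tau=\sqrt{(k+1/\mu)(k+1/L)},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

For $k=0$ we have a strictly convex quadratic program with lower bounds, and $\kappa=L/\mu$.

The matrix $M=(A^{-1}+kI)/\tau$ has its spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Hence $R=(I-M)(I+M)^{-1}$ ranges exactly over the symmetric matrices with $\|R\|\le\rho$, and $A=\varphi(R)$ for a fixed scalar function $\varphi$.

Let $w=F(y)$ be the contact force and $s=y-G(y)$ the gap. We measure errors in the variable $z=\tau w-s$. At the solution, marked by an asterisk, it determines all the other quantities:

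$$\tau w^*=(z^*)^+,\qquad s^*=(z^*)^-,\qquad y^*-\psi=\vartheta(z^*),\quad \vartheta(z):=z^--\frac k\tau z^+.\tag{1.4}$$

A method has *accuracy* $\varepsilon$ if its output satisfies $\|\hat z-z^*\|\le\varepsilon\|z^*\|$ for all $A,b,\psi$. The infimum of the accuracies of methods with $N$ systems is denoted by $\varepsilon_m(N)$.

The following two upper bounds restate known results in this setting. The first concerns the Peaceman–Rachford or modulus iteration ([5, 13]).

**Proposition 1.1** *The vector $z^*$ is the unique fixed point of*

$$\Phi(z)=R(|z|+f)+f_0,\qquad f=\psi+(\tau+k)b,\quad f_0=\psi-(\tau-k)b,\tag{1.5}$$

*and $\varepsilon_m(N)\le\rho^N$.*

**Proof.** For any $y$ we have $z=\tau(I-M)Ay+f_0$ and $p:=\tau w+s=\tau(I+M)Ay-f$. So $y\mapsto p$ is a bijection and $z=R(p+f)+f_0$. Conditions (1.1) mean that $p=|z|$.

The map $\Phi$ is a contraction with constant $\rho$, and one evaluation costs one system with the matrix $(\tau+k)A+I$. It remains to iterate from $0$. □

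**Proposition 1.2** *For $0<\varepsilon\le1/2$, the accuracy $\varepsilon$ can be reached with $C\sqrt m\log(m\kappa/\varepsilon)$ systems.*

**Proof.** We use the following result of [12]. For a linear complementarity problem of size $n$ with a positive semidefinite, possibly nonsymmetric matrix, start at a strictly feasible point with equal complementarity products. Then the path-following method keeps feasibility and reduces the sum of these products by a factor $1-c/\sqrt n$ per Newton system.

With $\omega=\tau w$ and $q=A^{-1}b-\psi$ we have $s=M\omega+q$. The number $\sigma=\|\Phi(0)\|/(1-\rho)$ satisfies $\|z^*\|\le\sigma\le\sqrt\kappa\|z^*\|$, and we may suppose $\sigma>0$. Put $\beta=3\sigma\sqrt{\kappa m}$. Since $\|q\|=\|s^*-M\omega^*\|\le2\sigma\sqrt\kappa$, the vector $h=\beta\mathbf 1-\sigma M\mathbf 1-q$ is nonnegative.

Consider the monotone problem in $(\omega,\xi)\ge0$ with the slacks

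$$M\omega+q+\xi h,\qquad \sigma\beta+\langle h,\sigma\mathbf 1-\omega\rangle.$$

At $(\sigma\mathbf 1,1)$ all products equal $\sigma\beta$, and $(\omega^*,0)$ is a solution. At any feasible point the sum of the products is at least $\langle\omega-\omega^*,M(\omega-\omega^*)\rangle$. Once this sum is below $\varepsilon^2\sigma^2\kappa^{-5/2}$, the vector $\hat z=(I-M)\omega-q$ has the required accuracy. The preparation and the output cost a bounded number of systems, and each Newton system can be written as (1.2) with $\ell=1$. □

## 2 Lower bounds for the elastic obstacle

### 2.1 The main result

**Theorem 2.1** *Let $0<\gamma\le\rho$ and let $T\ge\max\{N,(1-\gamma^2)^{-1}\}$ be an integer. For each method with $N$ systems there is a problem (1.3) with $z^*\ne0$ on which its output satisfies*

$$\frac{\|\hat z-z^*\|}{\|z^*\|}\ge\gamma^N-\gamma^T-\frac{CT}{\sqrt m}.\tag{2.1}$$

*If the output is instead an approximation $\hat y$ of the displacement, there is a problem with $y^*\ne\psi$ on which*

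$$\frac{\|\hat y-y^*\|}{\|y^*-\psi\|}\ge\frac{\gamma^N-\gamma^T}{\sqrt2}-\frac{CT}{\sqrt m}.\tag{2.2}$$

**Corollary 2.1** *For the methods of Definition 1.1, $\lim_{m\to\infty}\varepsilon_m(N)=\rho^N$. For all $m$ and $0<\varepsilon\le1/2$, the least number $N$ of systems with which the accuracy $\varepsilon$ can be reached satisfies*

$$c\min\{\sqrt\kappa,\sqrt m\}\ \le\ N\ \le\ C\min\Big\{\sqrt\kappa\,\log\frac1\varepsilon,\ \sqrt m\,\log\frac{m\kappa}\varepsilon\Big\}.$$

*The lower bound also holds for the relative error of the displacement in (2.2).*

**Proof.** The upper bounds follow from Propositions 1.1 and 1.2. For the limit take $\gamma=\rho$, let $m\to\infty$ and then $T\to\infty$.

At least one system is needed, as the instances $f=\mathbf 1$, $f_0=0$, $R\in\{0,-\rho I\}$ show. If $1\le N\le\sqrt\kappa/20$, we may take $\gamma=1-1/(10N)$ and $T=30N$. Then $\gamma^N-\gamma^T>0.85$, so both (2.1) and (2.2) exceed $1/2$ when $N\le c\sqrt m$. □

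To explain the proof, let $u_1,u_2,\ldots$ be unit vectors with disjoint supports and $u_t\perp|u_t|$. Suppose that $R$ exchanges $|u_t|$ and $u_{t+1}$, multiplying them by $\gamma$. Then $z=R|z|+u_1$ is solved by $\sum_t\gamma^{t-1}u_t$.

A linear system replaces the absolute value by a linear map $W$. If $\langle Wu_t,|u_t|\rangle=0$, it does not detect the next link. This condition is odd in $u_t$, so it can be met on a few coordinates. The links must also be orthogonal to everything seen earlier, and the main work is to show that this costs little as soon as $m\ge CT^2$.

### 2.2 Proof of Theorem 2.1

We use the Borsuk–Ulam theorem in the following form: a continuous odd map from the unit sphere of $\mathbb R^n$ to $\mathbb R^{n-1}$ has a zero ([15]).

**Lemma 2.1** *Let $\Gamma:\mathbb R^m\to\mathbb R^{n-1}$ be continuous and odd, and let $J$ be an index set with $|J|+n\le m/2$. There is a random unit vector $u$, taking finitely many values, which vanishes on $J$, has at most $n$ nonzero components and satisfies $\Gamma(u)=0$. Moreover,*

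$$\mathbb Eu=0,\qquad \mathbb E|u|=\frac{\mathbf 1-h}{\Lambda},\qquad \Lambda\ge\frac m{2\sqrt n},\tag{2.3}$$

*where $0\le h\le\mathbf 1$ and $\|h\|^2\le|J|+n$, and*

$$\mathbb E\langle|\xi|,|u|\rangle^2\le\frac{2n}m\|\xi\|^2\quad\text{for all }\xi\in\mathbb R^m.\tag{2.4}$$

**Proof.** Start with $h=\mathbf 1$. As long as $h$ has $n$ positive components outside $J$, choose a unit zero $v$ of $\Gamma$ supported on $n$ of them. Subtract $\lambda|v|$ from $h$, with the largest $\lambda$ that keeps $h\ge0$. Each step annihilates a component, so the process ends with

$$\sum_j\lambda_j|v_j|=\mathbf 1-h,$$

where $h$ has fewer than $|J|+n$ nonzero components. Since $\|v_j\|_1\le\sqrt n$, the sum $\Lambda=\sum_j\lambda_j$ satisfies $\Lambda\sqrt n\ge m/2$.

Let $u$ take each of the values $\pm v_j$ with probability $\lambda_j/(2\Lambda)$. This gives (2.3). For (2.4), take expectations in $\langle|\xi|,|u|\rangle^2\le\sqrt n\sum_i(\xi^i)^2|u^i|$. □

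**Proof of Theorem 2.1.** Put

$$H=(1-\gamma^2)^{-1}\le T,\qquad \delta=T/\sqrt m,\qquad n=\ell^2+3.$$

We may assume that $\delta$ is smaller than a suitable constant, since otherwise the right-hand sides of (2.1) and (2.2) are negative for large $C$.

*Step 1: the chain.* Let $a_0=(e_1-e_2)/\sqrt2$ and choose $b,\psi$ so that $f=a_0/\gamma$ and $f_0=0$ in (1.5). We construct mutually orthogonal vectors

$$a_0,\ g_1,\ a_1,\ \ldots,\ g_T,\ a_T\tag{2.5}$$

of norm at most one, all orthogonal to $\mathbf 1$, and set

$$R_t=\gamma\sum_{j=1}^t\big(g_ja_{j-1}^{\mathrm T}+a_{j-1}g_j^{\mathrm T}\big),\qquad A_t=\varphi(R_t).\tag{2.6}$$

Then $\|R_t\|\le\gamma$, so every $A_t$ belongs to our class. The space $\operatorname{span}\{a_{t-1},g_t\}$ is invariant under $R_{t-1}$ and $R_t$, and these matrices agree on its orthogonal complement. Therefore $A_t-A_{t-1}$ has its range in this space and vanishes on the complement.

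Start with $\mathcal L_0^+=\operatorname{span}\{\mathbf 1,a_0\}$. For $t\le N$, consider the $t$-th system posed in the run on $A_{t-1}$, with $V$ and $W_{ij}$ as in Lemma 1.1. Put

$$\mathcal L_t=\mathcal L_{t-1}^++\operatorname{span}\{E_iV^{-1}r,\ W_{ij}a_{t-1}\mid i,j\le\ell\}.$$

Let $P_t$ be the orthogonal projection onto $\mathcal L_t$ and $Q_t=I-P_t$. Let $\Gamma(u)$ consist of the $\ell^2+2$ odd functions

$$\langle u,|u|\rangle,\qquad\langle Q_tu,Q_t|u|\rangle,\qquad\langle W_{ij}Q_tu,Q_t|u|\rangle.\tag{2.7}$$

Draw $u_t$ according to Lemma 2.1, where $J$ is the union of $\{1,2\}$ and the supports of $u_1,\ldots,u_{t-1}$. This is possible because $|J|+n\le nT+2\le m/2$. Define

$$g_t=Q_tu_t,\qquad a_t=Q_t|u_t|,\qquad \mathcal L_t^+=\mathcal L_t+\operatorname{span}\{g_t,\ a_t,\ W_{ij}g_t\mid i,j\le\ell\}.$$

For $N<t\le T$ we proceed in the same way, with $\mathcal L_t=\mathcal L^+_{t-1}$ and without the $W_{ij}$. The last group in (2.7) is then replaced by $\langle\hat z,u\rangle$, where $\hat z$ is the output of the run on $A_N$. For the proof of (2.2) we use $\langle\hat y-\psi,u\rangle$ instead.

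The vectors (2.5) have the announced properties, and $\dim\mathcal L_t\le CT$.

*Step 2: the answers do not change.* We claim that, for $t\le N$, the first $t$ answers are the same for all $A_j$ with $j\ge t$. Suppose that this holds for $t-1$. Then the $t$-th system is the same for all $A_j$ with $j\ge t-1$. Let $v$ be its solution for $A_t$. By Lemma 1.1,

$$E_iv\in\mathcal L_t+\operatorname{span}\{W_{ij}g_t\mid j\le\ell\}\subset\mathcal L_t^+.$$

Thus $E_iv$ is orthogonal to $a_t$ by (2.7), and to all later vectors in (2.5) by their construction. Hence $(A_j-A_t)E_iv=0$ for $j\ge t$, which proves the claim.

From now on $A=A_T$ and $R=R_T$. The output on $A$ is the one used in Step 1.

*Step 3: the cost of the projections.* Put $\alpha_1=1$ and $\alpha_{t+1}=\gamma\|a_t\|^2\alpha_t\le1$, and let

$$d=\sum_{t=1}^T\alpha_tP_tu_t,\qquad d'=\sum_{t=1}^T\alpha_tP_t|u_t|.$$

We show that some outcome of the draws satisfies

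$$\sum_t\big\|P_t|u_t|\big\|^2+\|d\|^2+\|d'\|^2+H\|Rd\|^2+H\|Rd'\|^2\le C\delta^2.\tag{2.8}$$

Let $\mathbb E_t$ denote the expectation conditioned on $u_1,\ldots,u_{t-1}$. These vectors determine $\alpha_t$ and $P_t$. For random vectors $\xi_t$ determined by $u_1,\ldots,u_t$, the orthogonality of martingale differences gives

$$\mathbb E\Big\|\sum_t\xi_t\Big\|^2\le2\sum_t\mathbb E\|\xi_t\|^2+2T\sum_t\mathbb E\|\mathbb E_t\xi_t\|^2.\tag{2.9}$$

Let $v_t$ stand either for $u_t$ or for $|u_t|$. Applying (2.4) to an orthonormal basis of $\mathcal L_t$, and using (2.3), we obtain

$$\mathbb E_t\|P_tv_t\|^2\le CT/m,\qquad\|\mathbb E_tv_t\|^2\le C/m.\tag{2.10}$$

By (2.9) and (2.10), the first three terms in (2.8) have expectation at most $C\delta^2$.

For the other two terms, let $Y$ be the matrix whose rows are the vectors (2.5). Then $\|Y\|\le1$, and (2.6) gives $\|R\xi\|\le\|Y\xi\|$ for every $\xi$. The matrix $Y_t=YP_t$ keeps the rows with index below $t$ and replaces the others by zero. In particular, it is determined by $u_1,\ldots,u_{t-1}$.

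Since the supports are disjoint, $\langle a_0,v_t\rangle=0$, and for $1\le j<t$

$$\langle g_j,v_t\rangle=-\langle P_ju_j,v_t\rangle,\qquad\langle a_j,v_t\rangle=-\langle P_j|u_j|,v_t\rangle.$$

Consequently (2.4) and (2.10) yield

$$\mathbb E\|Y_tv_t\|^2\le\frac Cm\sum_{j<t}\mathbb E\big(\|P_ju_j\|^2+\|P_j|u_j|\|^2\big)\le\frac{CT^2}{m^2}.$$

As $Y_t\mathbf 1=0$, formula (2.3) gives

$$\|Y_t\mathbb E_tv_t\|^2\le\|h\|^2/\Lambda^2\le CT/m^2.$$

Now (2.9) with $\xi_t=\alpha_tY_tv_t$ shows that

$$\mathbb E\big(\|Yd\|^2+\|Yd'\|^2\big)\le CT^3/m^2=C\delta^4/T.$$

Since $H\le T$ and $\delta\le1$, inequality (2.8) holds in expectation. We fix an outcome for which it holds.

*Step 4: the solution of the ICP.* Put

$$U=\sum_t\alpha_tu_t,\qquad\tilde z=\sum_t\alpha_tg_t=U-d,\qquad\tilde p=\sum_t\alpha_ta_t=|U|-d'.$$

The recursion for $\alpha_t$ says exactly that $\tilde z=R(\tilde p+f)$. With $x=|z^*|-\tilde p$ we therefore have

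$$z^*-U=Rx-d,\qquad |z^*|-|U|=x-d'.$$

The absolute value is nonexpansive, so $\|x-d'\|\le\|Rx-d\|$. After squaring,

$$\Delta^2:=\langle x,(I-R^2)x\rangle\le2\langle x,d'-Rd\rangle+\|d\|^2.$$

In the sense of quadratic forms, $(I-R^2)^{-1}\le I+HR^2$. The Cauchy–Schwarz inequality and (2.8) thus give

$$\langle x,d'-Rd\rangle\le\Delta\Big(\|d'-Rd\|^2+H\|R(d'-Rd)\|^2\Big)^{1/2}\le C\delta\Delta.$$

It follows that $\Delta\le C\delta$. Hence $\|x\|\le\sqrt H\Delta\le C\delta\sqrt H$ and $\|z^*-U\|\le C\delta\sqrt H$.

Further, by (2.8),

$$1\ge\frac{\alpha_t}{\gamma^{t-1}}=\prod_{1\le j<t}\big(1-\|P_j|u_j|\|^2\big)\ge1-C\delta^2.$$

Altogether,

$$\|z^*-Z\|\le C\delta\sqrt H,\qquad Z:=\sum_{t=1}^T\gamma^{t-1}u_t.\tag{2.11}$$

Since $T\ge H$, we have $H/2\le\|Z\|^2\le H$.

*Step 5: the error.* The tail $Z'=\sum_{t>N}\gamma^{t-1}u_t$ satisfies

$$\|Z'\|=\sqrt{H(\gamma^{2N}-\gamma^{2T})}\ge\sqrt H(\gamma^N-\gamma^T).$$

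By Step 1, $\hat z\perp Z'$, whereas $\langle Z,Z'\rangle=\|Z'\|^2$. Thus $\|\hat z-Z\|\ge\|Z'\|$, and (2.1) follows from (2.11).

For the displacement, the first condition in (2.7) gives $\|u_t^\pm\|^2=1/2$. With $\beta=1+k/\tau\in[1,2)$ we obtain

$$\langle\vartheta(Z),Z'\rangle=-\frac\beta2\|Z'\|^2,\qquad \frac{\sqrt H}2\le\|\vartheta(Z)\|\le\frac{\beta\sqrt H}{\sqrt2}.$$

Now $\hat y-\psi\perp Z'$, so $\|\hat y-\psi-\vartheta(Z)\|\ge\beta\|Z'\|/2$. As $\vartheta$ is nonexpansive, (1.4) and (2.11) imply (2.2). □

**Remark.** No large numbers are needed for the bound $c\sqrt m$. By Corollary 2.1 it holds already for $k=0$, $L/\mu=m$ and the relative error $1/2$.

### 2.3 Randomization and inexact solves

Step 1 uses the determinism of the method. In [11] the linear systems are solved iteratively. If their solution may carry an adversarial error of fixed relative size, the limit $\rho^N$ remains a lower bound for randomized methods.

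Here we admit only systems $(D_1A+D_2)v=r$, where $D_1,D_2$ are nonnegative diagonal matrices with a nonsingular sum. An *$\eta$-accurate solver* returns a pair $(v,x)$ with

$$D_1x+D_2v=r,\qquad\|x-Av\|\le\eta\|v\|.$$

**Proposition 2.1** *Fix $\mu,L,k,N$ and $\eta>0$, and let $m$ be sufficiently large. For each randomized method posing $N$ such systems, there are a problem (1.3) with $z^*\ne0$ and an $\eta$-accurate solver such that $\|\hat z-z^*\|\ge(\rho^N-\eta)\|z^*\|$ with probability at least $1-\eta$.*

**Proof.** Fix $T>N$ with $\rho^T\le\eta/2$ and put $n=2\lfloor\sqrt m\rfloor$. Draw $u_1,\ldots,u_T$ uniformly among the families with disjoint supports in $\{3,\ldots,m\}$ in which each vector has $n/2$ entries $n^{-1/2}$, $n/2$ entries $-n^{-1/2}$ and no other nonzero entries. Use the data of Step 1 with $\gamma=\rho$, $g_t=u_t$, $a_t=|u_t|$ and $A=A_T$. Then $z^*=Z$.

Consider the run in which the $t$-th system is answered by its exact solution $v$ for $A_t$, together with $x=A_tv$. Condition on the random choices of the method and on $u_1,\ldots,u_{t-1}$. This fixes $V=D_1A_{t-1}+D_2$, $v_0=V^{-1}r$ and $W=V^{-1}D_1$. We may assume $r\ne0$.

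If $\zeta=W\xi$, then $\langle\zeta,A_{t-1}\zeta-\xi\rangle\le0$, so $\|W\|\le1/\mu$. Since $v=v_0-W(A_t-A_{t-1})v$, the vector $v$ is a combination of

$$v_0/\|v_0\|,\qquad Wa_{t-1},\qquad Wu_t$$

with coefficients $O(\|v\|)$, uniformly in $m$.

The inner products of these three vectors with $|u_j|$, $j\ge t$, and with $u_j$, $j>t$, have mean square $O(m^{-1/2})$. Indeed, if one factor contains random signs, we average over the signs of that vector first. Otherwise we use that a given index belongs to the support of $u_j$ with probability $O(m^{-1/2})$. Hence all answers are $\eta$-accurate for $A_T$ with probability tending to one.

In this run $\hat z$ does not depend on the signs of $u_{N+1},\ldots,u_T$. If $\|\hat z\|\le2\|Z\|$, the same averaging gives $\|\hat z-Z\|\ge\|Z'\|-o(1)$ in probability. Otherwise $\|\hat z-Z\|\ge\|Z\|$. Note that $\|Z'\|\ge(\rho^N-\eta/2)\|Z\|$.

Let the solver give the above answers whenever they are $\eta$-accurate, and exact answers otherwise. All estimates are uniform over the methods, and averaging over $u_1,\ldots,u_T$ yields one instance with the asserted property. □

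## 3 Order-preserving implicit obstacles

The matrices of Section 2 need not obey a maximum principle. We now impose this principle and let the obstacle depend on the state nonlocally, as in impulse control ([4]):

$$F(y)=Ay,\qquad G(y)=Ky+\psi.\tag{3.1}$$

Here $A$ is a *known* symmetric M-matrix with positive row sums. The matrix $X=K$ ranges over the nonnegative matrices with row sums at most $\theta\in(0,1)$. All matrices of the nonsmooth Newton method are then strictly diagonally dominant.

Let $S(\phi)$ solve $\min\{Ay,y-\phi\}=0$. By the comparison principle, $S$ is nonexpansive in the maximum norm. Therefore (3.1) has a unique solution, and the Bensoussan–Lions iteration

$$y_0=S(\psi),\qquad y_{t+1}=S(Ky_t+\psi)$$

satisfies $\|y_N-y^*\|_\infty\le\theta^{N+1}\|y^*\|_\infty$ after $N$ products with $K$. Evaluations of $S$ are free in our model.

In the related setting of Markov decision processes, lower bounds with the rate $\theta$ are known for first-order iterations ([8]) and for policy mirror descent ([10]). The next theorem applies to arbitrary systems (1.2).

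**Theorem 3.1** *Let $0<\theta<1$, $0<\eta<1$ and $N\ge0$. There are a dimension*

$$m\le C\Big(N+\frac1{1-\theta}\Big)^8\eta^{-3}$$

*and data $A,\psi$ as above with the following property. For each method with $N$ systems in the sense of Definition 1.1, there is an admissible $K$ with $y^*\ne0$ and*

$$\|\hat y-y^*\|_\infty\ge\Big(\frac12\theta^{N+1}-\eta\Big)\|y^*\|_\infty.$$

**Proof.** Put $T=N+1$, $H=1/(1-\theta)$ and $\epsilon=\eta/(4T(T+H))$. Take $\lceil5\ell^2T^2/\epsilon\rceil$ blocks, each of $q=\lceil4\ell^2/\epsilon^2\rceil$ indices. The resulting $m$ satisfies the stated bound. Let $A$ be block diagonal with the blocks

$$I-\frac{1-\epsilon/q}{q}\,\mathbf 1\mathbf 1^{\mathrm T}.$$

On one block, $y=S(\phi)$ satisfies $y^i=\max\{\phi^i,\sigma\}$, where $\sigma$ is $1-\epsilon/q$ times the mean of $y$ on the block. If $\phi\ge0$, then $\max y=\max\phi$ and

$$q\sigma\ge(1-\epsilon/q)\big(\max\phi+(q-1)\sigma\big).$$

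Hence, with the maxima taken over the block,

$$(1-\epsilon)\max\phi\le y^i\le\max\phi.\tag{3.2}$$

*Construction.* Let $J_0$ be the first block, $\psi$ its indicator vector, $\pi_0=\psi/q$ and $\bar\pi=\mathbf 1/m$. For $t=1,\ldots,T$ we construct probability vectors $\pi_t$, unions of blocks $J_t$ and vectors $g_t$. The sets $J_0,\ldots,J_T$ will be disjoint, and $g_t$ will be supported in $J_t$ with entries in $[-\epsilon,1]$. We set

$$\beta_t=\epsilon\mathbf 1+(1-T\epsilon)g_t,\qquad K_t=\theta\Big(\mathbf 1\bar\pi^{\mathrm T}+\sum_{j=1}^t\beta_j(\pi_{j-1}-\bar\pi)^{\mathrm T}\Big).$$

Since $\beta_j\ge0$ and $\sum_j\beta_j\le\mathbf 1$, every row of $K_t/\theta$ is a probability vector. So all $K_t$ are admissible.

Let $\mathcal L_0^+=\operatorname{span}\{\mathbf 1\}$. For $t\le N$, take the $t$-th system of the run on $K_{t-1}$ and put

$$\mathcal L_t=\mathcal L_{t-1}^++\operatorname{span}\{E_iV^{-1}r,\ W_{ij}\mathbf 1\mid i,j\le\ell\}.$$

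For $t=T$ put $\mathcal L_T=\mathcal L_N^+$ and $W_{ij}=0$. The polytope $\{\pi\ge0\mid\pi-\bar\pi\perp\mathcal L_t\}$ consists of probability vectors and contains $\bar\pi$. Let $\pi_t$ be a vertex with the least mass on $J_0\cup\dots\cup J_{t-1}$. Let $J_t$ be the union of the remaining blocks that meet its support.

On each block of $J_t$, let $P$ project orthogonally onto the span of the restrictions of the vectors $W_{ij}^{\mathrm T}(\pi_t-\bar\pi)$. Its trace is at most $\ell^2$, so some index $p$ has $\|Pe_p\|^2\le\ell^2/q\le\epsilon^2/4$. On this block define

$$g_t=\frac{e_p-Pe_p}{1-\|Pe_p\|^2}.$$

Its $p$-th entry equals one, and the others have modulus at most $\epsilon$. Finally, let $\mathcal L_t^+=\mathcal L_t+\operatorname{span}\{W_{ij}g_t\mid i,j\le\ell\}$.

A vertex has at most $\dim\mathcal L_t\le4\ell^2T$ nonzero entries. Hence at most $5\ell^2T^2$ blocks are ever used, and their mass under $\bar\pi$ is at most $\epsilon$. By minimality, $\pi_t$ has mass at least $1-\epsilon$ on $J_t$. In particular, $J_t\ne\emptyset$.

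*The answers.* Let $v$ solve the $t$-th system for $K_t$. Lemma 1.1 gives $E_iv\in\mathcal L_t+\operatorname{span}\{W_{ij}g_t\mid j\le\ell\}$. By the choice of $\pi_t$ and $g_t$, this space is orthogonal to $\pi_t-\bar\pi$. Being contained in $\mathcal L_t^+$, it is also orthogonal to all later $\pi_j-\bar\pi$. The induction of Step 2 above shows that the method returns the same $\hat y$ for $K_N$ and for $K_T$.

*The two solutions.* Both are nonnegative, because $A^{-1}\ge0$. Let $y$ be the solution for $K_T$. It satisfies $y\ge1$ on $J_0$. Each block of $J_t$ contains an index $p$ with $\beta_t^p\ge1-T\epsilon$, so (3.2) gives

$$\min_{J_t}y\ge\theta(1-T\epsilon)(1-\epsilon)^2\min_{J_{t-1}}y.$$

Consequently

$$y\ge\theta^T-3T^2\epsilon\quad\text{on }J_T.\tag{3.3}$$

Now let $y$ be the solution for $K_j$, $j\in\{N,T\}$, and let $Y=\|y\|_\infty\ge1$. All rows of $K_j$ outside $J_1\cup\dots\cup J_j$ are equal. Denote by $\lambda$ the corresponding value of $K_jy$. Outside $J_0\cup\dots\cup J_j$ we have $y\le\lambda$ by (3.2). Therefore

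$$\lambda\le\theta\langle\bar\pi,y\rangle+T\epsilon Y\le\theta\lambda+(T+1)\epsilon Y,$$

and so $\lambda\le2TH\epsilon Y\le Y/2$. Again by (3.2), $Y\le\max\{1+\lambda,\theta Y\}$. It follows that

$$\lambda\le4TH\epsilon,\qquad Y\le1+4TH\epsilon.$$

In particular, the solution for $K_N$ is at most $4TH\epsilon$ on $J_T$. In view of (3.3), the common output has, on one of the two instances, a relative error of at least

$$\frac{\theta^T-3T^2\epsilon-4TH\epsilon}{2(1+4TH\epsilon)}\ge\frac12\theta^T-\eta.\qquad\Box$$

## Conclusion

For deterministic methods that see the stiffness matrix only through the systems (1.2), the worst-case number of systems for the elastic obstacle problem is $\min\{\sqrt\kappa,\sqrt m\}$, up to logarithmic factors. In the limit of high dimension, no choice of active sets, barriers or weights guarantees a smaller error than the repeated use of one fixed matrix. Theorem 3.1 gives a similar conclusion for implicit obstacles that obey the maximum principle.

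The hard matrices are in general dense and depend on the method. The results thus give no lower bound for the particular membrane of [11]. They show that a guarantee of the speed observed there, for a method of this kind, must use more than positive definiteness and regular Newton matrices. Methods which inspect individual matrix entries are outside the model. Randomized methods are covered only by Proposition 2.1, and we leave open whether they can beat $\sqrt m$ with exact solves.

## References

[1] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. In *Proc. 54th ACM Symp. on Theory of Computing*, 2022.

[2] Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Prog.*, 178:327–360, 2019.

[3] I. Ben Gharbia and J. Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Math. Prog.*, 134:349–364, 2012.

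[4] A. Bensoussan and J.-L. Lions. *Impulse control and quasi-variational inequalities.* Gauthier-Villars, Paris, 1984.

[5] W. M. G. van Bokhoven. *Piecewise-linear modelling and analysis.* PhD thesis, Eindhoven, 1981.

[6] L. Chen, R. Peng, and D. Wang. $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629, 2021.

[7] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Prog.*, 113:1–14, 2008.

[8] V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Oper. Res.*, 71:517–535, 2023.

[9] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optimization*, 13:865–888, 2002.

[10] E. Johnson, C. Pike-Burke, and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. In *Advances in Neural Information Processing Systems 36*, 2023.

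[11] M. Kočvara and J. V. Outrata. On optimization of systems governed by implicit complementarity problems. *Numer. Funct. Anal. Optim.*, 15:869–887, 1994.

[12] M. Kojima, S. Mizuno, and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Math. Prog.*, 44:1–26, 1989.

[13] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16:964–979, 1979.

[14] H. Ma, L. A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[15] J. Matoušek. *Using the Borsuk–Ulam theorem.* Springer-Verlag, Berlin, 2003.

[16] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8:153–175, 1992.

[17] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

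[18] J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In *Proc. 39th Int. Conf. on Machine Learning*, 2022.

[19] L. Qi and J. Sun. A nonsmooth version of Newton's method. *Math. Prog.*, 58:353–367, 1993.

[20] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 62:233–252, 1996.

[21] A. Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. In *Proc. 57th ACM Symp. on Theory of Computing*, 2025.
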